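# A Stretched-Exponential Lower Bound for Branch-and-Price with General Edge Disjunctions on the Clique Partition Problem with Minimum Clique Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of partitioning a weighted complete graph on $n$ vertices into cliques of at least $S$ vertices at minimum total weight. Ji and Mitchell strengthened its relaxation by pigeon and flower inequalities. We prove a limit on much stronger methods. Our relaxation is the set partitioning linear program with a bound on the number of cliques. We add every valid cut on at most $n^\gamma$ of its rows, and every valid edge inequality whose support is covered by $n^\gamma$ vertices, where $\gamma=1/(1300S^2)$.

For each fixed even $S\ge4$ and all large $n$, we give an instance whose weights are $0$, $1$ and $S$ and satisfy the triangle inequality. On this instance, any tree that improves the root bound by branching on integer disjunctions in the edge variables has at least $\exp(n^\gamma)$ leaves, whatever their coefficients. Yet one Chvátal–Gomory cut on nearly all the rows solves the instance. With negative weights allowed, the lower bound also holds for $S=7$ and each fixed odd $S\ge11$.

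*Key words:* clique partition; branch-and-price; general disjunctions; lower bounds

## 1 Introduction

Let $G=(V,E)$ be a complete graph on $n$ vertices with edge weights $c_e$. The problem CPPMIN asks for a partition of $V$ into clusters of at least $S$ vertices that minimizes the weight inside the clusters. With a variable $z_C$ for each $C\subseteq V$ with $|C|\ge S$, its *master* linear program is

$$
\begin{aligned}
\min\quad & c^Tx\\
\text{s.t.}\quad & \sum_{C\ni v}z_C=1 &&\forall v\in V,\\
& x_{uv}=\sum_{C\ni u,v}z_C &&\forall uv\in E,\\
& \sum_C z_C\le\lfloor n/S\rfloor,\qquad z\ge0 .
\end{aligned}\tag{1}
$$

Ji and Mitchell [14] solved CPPMIN by branch-and-cut in the variables $x$. They used the triangle and 2-partition inequalities of Grötschel and Wakabayashi [12], the pigeon inequalities of Chopra and Rao [6], and their own flower inequalities. They observed that branching did little to reduce the remaining gap, and later turned to column generation [15]. Labbé and Özsoy [17] studied further facets.

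We ask how much can be gained by combining column generation, stronger cuts and stronger branching. Our instance consists of many equidistant points and a few coincident distant points. Its only difficulty is that $S$ does not divide the number of equidistant points. For fixed even $S\ge4$, Theorem 4 shows that arbitrary disjunctions on the edge variables cannot detect this efficiently, even over (1) with all small cuts added. One large cut in the variables $z$ does detect it. In the terminology of [20], this separates robust branch-and-cut-and-price from a single non-robust cut.

Pudlák [21] proved lower bounds for cutting plane proofs by interpolation. For trees with general disjunctions [2], Fleming et al. [8] obtained lower bounds under a restriction on the coefficients. Gläser and Pfetsch [10] removed the restriction, for clique–coloring programs and random formulas. These arguments divide the variables between two parties. That is poorly suited to our problem: in any clique one party's edges form a connected spanning graph, so two parties can count cliques between them.

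We use at least three parties, each holding a perfect matching. Several parties were used by Göös et al. [11] for formulas composed with a gadget, and by Beame and Whitmeyer [3] for tree-like cutting plane proofs. We know of no published bound of the present kind over a column generation relaxation.

### 1.1 Notations and Definitions

We write $E(A)$ for the edges inside $A$, $V(T)$ for the vertices covered by an edge set $T$, and $\chi$ for incidence vectors. The convex hull of the vectors $x$ of feasible partitions is $R(G,S)$.

**Definition 1** *A **cut on $t$ rows** is an inequality $\sum_C\varphi(C\cap A)z_C\ge\beta$, with $|A|\le t$ and $\varphi(\emptyset)=0$, that holds for all feasible partitions. A valid inequality for $R(G,S)$ is **$t$-local** if some set of at most $t$ vertices meets every edge of its support. The polytope $Q_t$ is obtained by adding all these inequalities to (1) and projecting onto $x$.*

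Cuts on $t$ rows include the subset-row cuts of [13] with at most $t$ rows.

**Definition 2** *A **tree** over a polyhedron $Q$ branches at each inner node on $\alpha^Tx\le\beta$ or $\alpha^Tx\ge\beta+1$, with arbitrary integral $\alpha,\beta$. It **proves** $c^Tx>z$ if no point of $Q$ with $c^Tx\le z$ satisfies all the inequalities on the path to a leaf.*

This also covers rational split cuts in the variables $x$, including Chvátal–Gomory cuts. Scale the cut to integers, branch on it, and close the violating side with its split. Each cut adds two leaves.

## 2 The Relaxation and the Instance

**Proposition 3** *For $t\ge2S$, the polytope $Q_t$ satisfies all the size, triangle, 2-partition, pigeon and flower inequalities of [14]. It also satisfies every valid strengthening of a flower inequality on the same support.*

**PROOF.** Size, triangle and flower inequalities, and such strengthenings, are $2S$-local. For integral vertex weights $d$ and an integer $q$,

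$$\sum_C z_C\,(d(C)-q)(d(C)-q-1)\ge0 .$$

Taking $q=0$ and $d=\pm(\chi(A)-\chi(B))$ gives the 2-partition inequality for $A,B$. Taking $d=\chi(A)$ gives $x(E(A))\ge q|A|-\binom{q+1}2\lfloor n/S\rfloor$. These include all pigeon inequalities. ∎

The matrix with unit diagonal and off-diagonal entries $x_{uv}$ equals $\sum_C z_C\chi(C)\chi(C)^T$. Requiring it to be positive semidefinite therefore adds nothing to $Q_t$.

We now define the instance. For even $S\ge4$, let $g=1$ and $s=S$. For $S=7$ or odd $S\ge11$, let $g=\lceil S/4\rceil$ and $s=4$. In both cases

$$(s-1)g<S\le sg .$$

Choose $w\equiv2\pmod s$ with $2S\le n-gw<2S+gs$. Divide $V$ into $w$ *items* of $g$ vertices each and a remaining set $V_0$. Let $W$ be the set of items. The weights are

$$
c_e=\begin{cases}
1&\text{between two items},\\
S&\text{between an item and }V_0,\\
0&\text{inside }V_0,\\
-n^2&\text{inside an item}.
\end{cases}
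$$

For even $S$ the last case does not occur, and the weights satisfy the triangle inequality. Put $z_0=g^2(s-1)w/2-n^2w\binom g2$.

**Theorem 4** *Fix $S\ge4$ with $S\notin\{5,9\}$, and let $\gamma=1/(1300S^2)$. For all sufficiently large $n$ and all $t\le n^\gamma$, the following hold for this instance.*

*(i) Every feasible partition costs more than $z_0$.*

*(ii) Every tree over $Q_t$ that proves $c^Tx>z_0$ has at least $\exp(n^\gamma)$ leaves.*

*(iii) If $S$ is even, the minimum over $Q_t$ is $z_0$ and the integer optimum is $z_0+S+1$. The value of (1) equals the integer optimum after adding the Chvátal–Gomory cut*

$$\sum_C\lfloor|C\cap W|/S\rfloor\,z_C\le\lfloor w/S\rfloor .\tag{2}$$

**PROOF of (i) and (iii).**

(i) Splitting an item loses $n^2$, which exceeds $g^2(s-1)w/2$. Suppose no item is split, and consider a cluster with $q\ge1$ items. If $q\ge s$, its positive edges cost at least $qg^2(q-1)/2$. If $q<s$, it contains a vertex of $V_0$, and they cost at least $Sqg$. So they cost at least $qg^2(s-1)/2$, with equality only if $q=s$. Since $s\nmid w$, equality fails for some cluster.

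(iii) A column with $q=|C\cap W|$ costs at least $\binom q2$ if $q\ge S$, and at least $Sq$ otherwise. Either way it costs at least

$$\tfrac12(S-1)q+\tfrac12(S+1)(q\bmod S).$$

Thus (1) has value at least $z_0$. Part (ii), applied to a tree with one leaf, shows that the minimum over $Q_t$ is $z_0$.

Cut (2) is equivalent to $\sum_C(|C\cap W|\bmod S)z_C\ge2$, so it raises the bound to $z_0+S+1$. This value is attained by $V_0$, two clusters of size $S+1$, and clusters of size $S$. ∎

The rest of the paper proves (ii).

## 3 Sums of Perfect Matchings

From now on we regard $W$ as a vertex set. The number $s\ge4$ is fixed and even, $p=s-1$, and $w$ is even and large. All asymptotic estimates are uniform in everything except $s$. Set

$$k=\lfloor w^{1/(640s^2)}\rfloor,\quad j=spk/2,\quad K=k^4,\quad \kappa=k^{80},\quad \rho=\kappa^{s^2},\quad r=\rho^2\le w^{1/4}.$$

Let $\Omega$ be the set of perfect matchings of $W$, with uniform measure $\mu$. Let $\Omega_\sigma$ consist of those containing a matching $\sigma$. We write $M(v)$ for the partner of $v$ in $M$. A uniform perfect matching on $w'$ vertices contains a given matching of size $a$ with probability

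$$\frac1{(w'-1)(w'-3)\cdots(w'-2a+1)}\le(e/w')^a .\tag{3}$$

**Definition 5** *A **point** is a tuple $(M_1,\dots,M_p)\in\Omega^p$, with vector $y=\sum_i\chi(M_i)$. An $s$-set $C$ is a **cluster** of the point if $y=1$ on $E(C)$. A **box** is a set $X=X_1\times\dots\times X_p$ of points. A function $\sum_if_i(M_i)$ is **additive**, and so is the set on which it is positive.*

*A **test** of size $m$ assigns to each $i$ and $M$ a set $I_i(M)\subseteq M$ of at most $m$ edges. A point **passes** if every edge of every $I_i(M_i)$ lies in a cluster. A set of points is **$m$-explained** if there is a test of size $m$ that none of them passes.*

Every vector $y$ has degree $p$ at each vertex, so clusters are components of its support. We call $i$ the *color* of $M_i$.

A union of two $K$-explained sets is $2K$-explained. We will show that, for additive sets, $2K$ can be reduced to $K$ by discarding very few matchings. Discarding a few inputs at each step follows the scheme of Garg et al. [9].

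**Definition 6** *A random edge set $T$ is **$\alpha$-spread** if $\Pr[\tau\subseteq T]\le(\alpha/w)^{|\tau|}$ for every edge set $\tau$. For $|\sigma|\le j$, a family $Y\subseteq\Omega_\sigma$ is **$\sigma$-rich** if $|Y|\ge e^{-k^2}|\Omega_\sigma|$ and $N\setminus\sigma$ is $r$-spread for uniform $N\in Y$.*

*A **seed** is a finite probability space with the following data for each outcome $\omega$.*

*(a) A **core** of at most $pk$ disjoint $s$-sets, the edges of each being divided into perfect matchings of colors $1,\dots,p$. We write $U$ for the union of the sets and $U_i$ for their edges of color $i$.*

*(b) For each $i$, a label that determines a matching $\sigma_i\subseteq U_i$ and a $\sigma_i$-rich family $Y_i$.*

*A value of the $i$th label is **good** if, conditional on it, $U_i\setminus\sigma_i$ is $k^{-78}$-spread. Each label must be good with probability at least $1-k^{-1/2}$. The seed **lies in** a set if that set contains $Y_1\times\dots\times Y_p$ for every $\omega$.*

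Spreadness comes from work on sunflowers [1], which also underlies the lower bound for matching in [4]. Note that the union of an $\alpha$-spread set and a set that is $\alpha'$-spread conditional on it is $(\alpha+\alpha')$-spread.

### 3.1 Inserting Edges into a Matching

The first lemma uses a second moment argument in the spirit of [19].

**Lemma 7** *Let $W'\subseteq W$ have even size at least $w-2j$. Let $N$ be uniform in a family $Y$ containing at least a fraction $e^{-k^5}$ of the perfect matchings of $W'$. Let $(T,A)$ be independent of $N$, where $T\subseteq E(W')$ is $k^{-75}$-spread, $A\subseteq W'$, and $|T|,|A|\le k^{20}$.*

*Call an outcome admissible if $T$ is a matching and the edges of $N$ meeting $V(T)$ number $2|T|$ and miss $A$. Call it bad if it is admissible and no member of $Y$ contains both $T$ and the edges of $N$ meeting $A$. Then bad outcomes have probability $o(1)$.*

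**PROOF.** Put $h=|W'|/2$, $m=k^6$, $\ell=\lfloor hk^{-27}\rfloor$ and $\eta=\ell/h$. Choose disjoint $\ell$-subsets $R_1,\dots,R_m$ of $N$ uniformly. Then choose a uniform perfect matching $J$ of $V(R_1)$.

Let $\Delta$ record the sets $V(R_a)$ and the edges of $N$ outside them. Say that a perfect matching *fits* $\Delta$ if it contains those edges and matches each $V(R_a)$ internally. Let $\mathcal E$ be the event that no member of $Y$ fits $\Delta$ and contains $J$.

(a) Among the matchings that fit $\Delta$, let $d$ be the fraction in $Y$. The law of $\Delta$ is its law for an unrestricted uniform matching, reweighted in proportion to $d$. Hence $\mathbb E[1/d]\le e^{k^5}$.

Let $d_a$ be the fraction of perfect matchings of $V(R_a)$ that occur in members of $Y$ fitting $\Delta$. Then $d\le\prod_ad_a$. By symmetry and Jensen's inequality,

$$\Pr[\mathcal E]=\mathbb E[1-d_1]\le\mathbb E\ln(1/d_1)\le k^5/m=1/k .$$

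(b) If a matching $\tau$ with at most $2k^{20}$ edges meets $u$ edges of $N$, then

$$\Pr[\tau\subseteq J\mid N]=(1+o(1))\,\eta^u(2\ell)^{-|\tau|}.\tag{4}$$

Define

$$\Lambda=\sum_\tau\Pr[T=\tau]\,\frac{\mathbf 1[\tau\subseteq J]}{\Pr[\tau\subseteq J\mid N]},$$

where the sum is over the matchings $\tau$ that $T$ can equal and that meet $2|\tau|$ edges of $N$.

Fix a bad $(N,T,A)$ and condition on $T\subseteq J$. With probability at least $1-2m\eta|A|\ge1/2$, no $V(R_a)$ meets $A$, and then $\mathcal E$ occurs. Therefore

$$\Pr[\text{bad}]\le2\,\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\le2\sqrt{\mathbb E[\Lambda^2]/k}.$$

(c) Expand $\Lambda^2$ using two independent copies $T,T'$. Fix $N$ and $T$, and let $\Gamma$ consist of $V(T)$ and its partners in $N$. Put $b_e=w\eta^{-2}$ on $T$, $b_e=\eta^{-2}$ on the other edges meeting $\Gamma$, and $b_e=0$ elsewhere.

By (4), the pair $T,T'$ contributes at most $(1+o(1))\prod_{e\in T'}(1+b_e)$. By spreadness, the mean of this product over $T'$ is at most

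$$\exp\Big(\frac{k^{-75}}w\sum_eb_e\Big)\le\exp(5k^{-55}\eta^{-2})=1+o(1).$$

Thus $\mathbb E[\Lambda^2]\le1+o(1)$, and the lemma follows from (b). ∎

### 3.2 Passing a Test

Call an edge set *thin* if it has at most $w^{2/3}$ edges and a vertex cover of size at most $k^7$.

**Lemma 8** *Take a seed, a test of size $2K$, and for each $\omega$ a thin set $\Phi\subseteq E(W\setminus U)$. For some $\omega$, the box $Y_1\times\dots\times Y_p$ contains a point that passes the test, has the sets of the core as clusters, and uses no edge of $\Phi$.*

**PROOF.** Draw $\omega$, and then independent uniform matchings $N_i\in Y_i$. Write $I_i=I_i(N_i)$. We propose clusters for all tested edges, and then show that each color can supply its part of them.

(a) *The proposed clusters.* Let $P=P(\omega)\subseteq W\setminus U$ consist of a minimum vertex cover of $\Phi$ and all $v\notin U$ with $\Pr[v\in V(I_i)\mid\omega]\ge k^{-15}$ for some $i$. Then $|P|=O(k^{19})$. An edge of $I_i$ that misses $P\cup U$ is a *loose edge* of color $i$.

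Since $s$ is even, the complete graph on $\{0,\dots,p\}$ splits into $p$ perfect matchings. Color them so that the edge $0i$ has color $i$. Place copies of this template as follows.

- For $v\in P$, send $0$ to $v$ and each $i\ge1$ to $N_i(v)$.
- For a loose edge of color $i$, send $0$ and $i$ to its ends. Send the other template vertices to independent uniform vertices of $W$, called *fresh*.

Let $\mathcal G$ be the event that all placed vertices are distinct and outside $U$, every edge of $I_i$ meeting $U$ belongs to $\sigma_i$, and no edge $vN_i(v)$ with $v\in P$ belongs to $\Phi$.

We claim that $\Pr[\mathcal G]=1-o(1)$. Given $\omega$, each $N_i(v)$ with $v\in P$ takes any value with probability at most $r/w$. Edges of one matching are disjoint, and different matchings are independent. So collisions involving these vertices or fresh vertices have probability $O(k^{40}r/w)$. Loose edges of different colors meet with probability $O(Kk^{-15})$. An edge of $\Phi$ occurs with probability at most $p|\Phi|r/w$. Finally, given a good $i$th label, $I_i$ is independent of $U_i\setminus\sigma_i$, so they share a vertex with probability $O(Kk^{-78})$. This proves the claim.

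On $\mathcal G$, the edges of color $i$ in the core and the copies form a matching $E_i\supseteq I_i$. Let $\mathcal S_i$ be the event that $\mathcal G$ holds and some $N_i'\in Y_i$ satisfies

$$N_i'\supseteq E_i,\qquad I_i(N_i')=I_i .$$

If all $\mathcal S_i$ hold, then $(N_1',\dots,N_p')$ is the required point. It avoids $\Phi$ because $P$ covers $\Phi$. So it suffices to fix $i$ and prove $\Pr[\mathcal S_i]=1-o(1)$.

(b) *Edges at the ends of other loose edges.* The events $\mathcal G$ and $\mathcal S_i$ depend on $N_i$ only through $\xi=(I_i,N_i|_P)$, where $N_i|_P$ lists the partners of the vertices of $P$. Let $Q$ be the set of ends of loose edges of the other colors. Given $\omega$, it is independent of $N_i$, has size $O(K)$, and contains any given vertex with probability at most $pk^{-15}$.

Fix $\omega$ and take independent copies $Q_1,\dots,Q_{k^5}$ of $Q$. They are pairwise disjoint with probability $1-O(1/k)$. Fix disjoint values, and let $Z=P\cup\bigcup_aQ_a$.

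A value of $N_i|_Z$ made of $u$ edges has probability at most $e^{k^2}(w-2j-2|Z|)^{-u}$. Also $\mathbb E u\ge|Z|-|Z|^2r/w$, by spreadness. The entropies therefore satisfy

$$\mathsf H(N_i|_Z)\ge|Z|\ln w-k^2-1,\qquad \mathsf H(\xi)\le(|P|+5K)\ln w .$$

By subadditivity,

$$\sum_a\Big(|Q_a|\ln w-\mathsf H\big(N_i|_{Q_a}\,\big|\,\xi\big)\Big)\le6K\ln w=o(k^5).$$

Each summand is the relative entropy of $(\xi,N_i|_{Q_a})$ with respect to $\xi$ and an independent uniform list. By Pinsker's inequality, the corresponding total variation distance is $o(1)$ on average over $Q$.

We may therefore change the experiment, at a cost of $o(1)$ in the probabilities of $\mathcal G$ and $\mathcal S_i$. Whenever the loose edges of the other colors are disjoint, take the fresh vertex joined to $u\in Q$ in color $i$ to be $N_i(u)$.

(c) *The remaining edges.* Let $T$ be the union of three sets:

- $U_i\setminus\sigma_i$;
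- the edges of color $i$ not at template vertex $0$, in the copies for $P$;
- the edges of color $i$ between two fresh vertices.

From the last two sets, discard loops and edges meeting $P\cup U$. None of the vertices changed in (b) is used in $T$. Let $A=P\cup Q$. Then $|T|,|A|\le k^{20}$.

Condition on a good $i$th label and on $I_i$. There are at most $w^{5K}$ values of $I_i$. So, except with probability $o(1)$, the matching $N_i\setminus\sigma_i$ is now uniform in a family of density at least $e^{-k^2}w^{-6K}\ge e^{-k^5}$. It is independent of $(T,A)$.

The first part of $T$ is $k^{-78}$-spread. Given $\omega$, an edge of the second part has the form $N_a(v)N_b(v)$. There are $O(k^{19})$ choices of $(v,a,b)$. Prescribing such an edge prescribes one edge in each of two matchings, and different edges of $T$ give distinct prescriptions. Hence this part is $O(k^{19}r^2/w)$-spread. The third part is conditionally $O(K/w)$-spread. Thus $T$ is $k^{-75}$-spread.

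On $\mathcal G$, the matching $E_i$ consists of $\sigma_i$, $I_i$, $T$ and the edges of $N_i$ meeting $A$. The outcome is then admissible unless $N_i$ joins two vertices of $V(T)$, which has probability $O(k^{40}r/w)$. Lemma 7, on $W\setminus V(\sigma_i)$, gives $\Pr[\mathcal S_i]=1-o(1)$. ∎

### 3.3 Forced Edges

Fix $X\subseteq\Omega$ and $f:\Omega\to\mathbb R$. For a matching $\sigma$ with $|\sigma|\le j$, define

$$m(\sigma)=\max\Big\{\min_{M\in Y}f(M):\ Y\subseteq X\text{ is }\sigma\text{-rich}\Big\},$$

with $m(\sigma)=-\infty$ if there is no such family.

The next lemma combines a greedy decomposition, as in [16], with the decoding idea of Razborov's proof of the switching lemma [22]. Its purpose resembles that of the prediction lemma of Meir and Wigderson [18].

**Lemma 9** *There are families $\mathcal B(\sigma)$ of nonempty edge sets disjoint from $\sigma$, with*

$$\sum_{\beta\in\mathcal B(\sigma)}(\rho/w)^{|\beta|}\le\tfrac12,\tag{5}$$

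*and an exceptional set of measure at most $2e^{-k}$, with the following property. Every nonexceptional $M\in X$ has a subset $B(M)$ of at most $K$ edges that contains a member of $\mathcal B(\sigma)$ whenever $\sigma\subseteq M$, $|\sigma|\le j$ and $m(\sigma)<f(M)$.*

**PROOF.** (a) Start with the family $\{M\in X\cap\Omega_\sigma:f(M)>m(\sigma)\}$, which has no $\sigma$-rich subfamily. While its size is at least $e^{-k^2}|\Omega_\sigma|$, some nonempty $\tau$ disjoint from $\sigma$ lies in more than a fraction $(r/w)^{|\tau|}$ of its members. Put $\tau$ in a list $\mathcal C(\sigma)$ and remove those members.

By (3), $(r/w)^{|\tau|}\le e^{k^2}(3/w)^{|\tau|}$, so $|\tau|\le k^2$. Each removal multiplies the size by at most $\exp(-(r/w)^{|\tau|})$. Hence

$$\sum_{\tau\in\mathcal C(\sigma)}(r/w)^{|\tau|}\le k^2+1 .$$

Declare the members left over exceptional. Over all $\sigma$, they have measure at most $w^je^{-k^2}\le e^{-k}$.

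(b) Let

$$\lambda(\beta)=\sum_{\tau\in\mathcal C(\sigma),\ \tau\supseteq\beta}(\rho/w)^{|\tau\setminus\beta|},\qquad \mathcal B(\sigma)=\{\beta\ne\emptyset:\lambda(\beta)\ge K^{-|\beta|}\}.$$

Then $\mathcal C(\sigma)\subseteq\mathcal B(\sigma)$ and $\lambda(\emptyset)\le1$. The sum in (5) is at most

$$\sum_{\tau\in\mathcal C(\sigma)}\big((K+1)\rho/w\big)^{|\tau|}\le(k^2+1)(K+1)\rho/r\le\tfrac12 .$$

If a set $B$ of at most $K$ edges contains no member of $\mathcal B(\sigma)$, then

$$\sum_{\tau\in\mathcal C(\sigma)}(\rho/w)^{|\tau\setminus B|}\le\sum_{\beta\subseteq B}\lambda(\beta)\le(1+1/K)^K\le3 .\tag{6}$$

(c) Order the matchings $\sigma$ with $|\sigma|\le j$ by nondecreasing $m(\sigma)$. For $M\in X$ not yet exceptional, start with $B_0=\emptyset$. At step $a$, take the first $\sigma_a\subseteq M$ for which $B_{a-1}$ contains no member of $\mathcal B(\sigma_a)$.

If there is none, or if $m(\sigma_a)\ge f(M)$, stop with $B(M)=B_{a-1}$. By the choice of order, this set has the required property. Otherwise take the first $\tau\in\mathcal C(\sigma_a)$ contained in $M$, and set

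$$Z_a=\tau\setminus B_{a-1}\ne\emptyset,\qquad B_a=B_{a-1}\cup\sigma_a\cup Z_a .$$

During the first $k$ steps, $|B_a|\le k(j+k^2)\le K$. Declare $M$ exceptional if it completes $k$ steps.

(d) It remains to bound the measure of these matchings. Choose $M$ uniformly in $\Omega$. Choose a uniform subset $R\subseteq M$ of size $\lfloor k^{-5}w\rfloor$, and let $O=M\setminus R$. If $M$ completes $k$ steps, put $Z=\bigcup_aZ_a$. Given such an $M$, the event $R\cap B_k=Z$ has probability at least $\frac12k^{-5|Z|}$.

On this event, $\sigma_a\subseteq O\cup B_{a-1}\subseteq M$. So $\sigma_a$ is the first $\sigma\subseteq O\cup B_{a-1}$ for which $B_{a-1}$ contains no member of $\mathcal B(\sigma)$. By induction, $O,Z_1,\dots,Z_{a-1}$ determine $B_{a-1}$ and $\sigma_a$. For fixed $O$, inequality (6) then bounds the sum of $(\rho/w)^{|Z|}$ over all possible sequences $(Z_1,\dots,Z_k)$ by $3^k$.

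Given $O$, the set $R$ is a uniform perfect matching of the remaining vertices. It contains a given $Z$ with probability at most $(2k^5/w)^{|Z|}$. Since $|Z|\ge k$, the measure in question is at most $2\cdot3^k(2k^{10}/\rho)^k\le e^{-k}$. ∎

### 3.4 How to Find a Seed

**Lemma 10** *Let $H$ be an additive set and $X$ a box. Either a seed lies in $H\cap X$, or $H\cap X$ becomes $K$-explained after deleting measure at most $3e^{-k}$ from each $X_i$.*

**PROOF.** Write $H=\{\sum_if_i(M_i)>0\}$. Apply Lemma 9 to each pair $X_i,f_i$, obtaining $m_i$, $\mathcal B_i$ and $B_i$. The maps $B_i$, taken to be empty where undefined, form a test of size $K$.

Consider the points of $H\cap X$ that pass this test and have no exceptional coordinate. Among them choose a maximal family $\mathcal F$ in which no two points agree in any coordinate. If $|\mathcal F|\le e^{-k}|\Omega|$, delete the exceptional matchings and the coordinates of the points of $\mathcal F$. By maximality, no remaining point of $H$ passes. We may thus assume $|\mathcal F|>e^{-k}|\Omega|$, and we construct a seed.

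(a) *The process.* Each point of $\mathcal F$ carries, for each $i$, a *state* $(F_i,D_i)$ of two disjoint subsets of $M_i$. Both are initially empty, and always $F_i\subseteq B_i(M_i)$. Put $\sigma_i=F_i\cup D_i$.

The core of the point consists of its clusters that contain an edge of $\bigcup_iF_i$, colored by the $M_i$. Every such edge lies in a cluster, because the point passes the test. The point is *active* while $\sum_i|F_i|\le pk$. The moves below maintain $\sigma_i\subseteq U_i$, so $|\sigma_i|\le j$ for active points. Give a state the weight

$$\operatorname{wt}(F,D)=(\rho/w)^{|F|}(\kappa w)^{-|D|}.$$

Apply the following moves as long as possible.

1. If an active point has $m_i(\sigma_i)<f_i(M_i)$, add to $F_i$ a member of $\mathcal B_i(\sigma_i)$ contained in $B_i(M_i)$.
2. Suppose $T\ne\emptyset$, and at least $|\mathcal F|\operatorname{wt}(F,D\cup T)$ active points have $i$th state $(F,D)$ and satisfy $T\subseteq U_i\setminus\sigma_i$. Add $T$ to $D_i$ for all these points.

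The sets only grow, so the process ends.

(b) *Total weight.* Let $\Sigma$ be the total weight of the $i$th states that ever occur. Each point takes part in at most $j$ moves of type 2 for color $i$. So the states produced by these moves have total weight at most $j$. By (5), those produced by type 1 have total weight at most $\Sigma/2$. The initial state has weight 1. Hence $\Sigma\le2(j+1)$.

(c) *Most points stay active.* An inactive point has, for some $i$, $|F_i|>k$ and $|D_i|\le j$. By (3),

$$\mu(\Omega_{\sigma_i})\le\operatorname{wt}(F_i,D_i)\,(3/\rho)^k(3\kappa)^j\le e^{-2k}\operatorname{wt}(F_i,D_i).$$

Points of $\mathcal F$ have distinct $i$th coordinates. So at most $2p(j+1)e^{-2k}|\Omega|=o(|\mathcal F|)$ points are inactive.

(d) *The seed.* Let $\omega$ be a uniform point among those active at the end, with its final states as labels. Let $Y_i\subseteq X_i$ be a fixed $\sigma_i$-rich family attaining $m_i(\sigma_i)$. No move of type 1 applies, so $m_i(\sigma_i)\ge f_i(M_i)$. Thus $Y_i$ exists, and $\prod_iY_i\subseteq H\cap X$.

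Call an $i$th state common if at least $k^{-2}|\mathcal F|\operatorname{wt}(F,D)$ active points end in it. By (b) and (c), the $i$th state of $\omega$ is common with probability $1-O(1/k)$. No move of type 2 applies. So, given a common state, every $T\ne\emptyset$ satisfies

$$\Pr[T\subseteq U_i\setminus\sigma_i]\le k^2(\kappa w)^{-|T|}\le(k^{-78}/w)^{|T|}.$$

Common states are therefore good labels. ∎

## 4 Cutting Planes and Trees

### 4.1 Inequalities from the Master Problem

We use the following case of a theorem of Chatterjee [5, Theorem 1.5]. Let $(N,N')$ be an exchangeable pair on a finite set. Suppose that, for constants $\theta>0$ and $b\ge0$,

$$\theta\,\mathbb E[f(N)-f(N')\mid N]=f(N),\qquad \tfrac\theta2\,\mathbb E[(f(N)-f(N'))^2\mid N]\le f(N)+b .$$

Then $\Pr[|f(N)|\ge u]\le2\exp(-u^2/(2b+2u))$ for $u>0$. We apply it to matchings as [5] does to permutations.

**Lemma 11** *Let $N$ be a uniform perfect matching on $2h\ge4$ vertices. Let $\varphi$ be edge weights in $[0,1]$, and let $m=\mathbb E\varphi(N)$. Then, for $u>0$,*

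$$\Pr[|\varphi(N)-m|\ge u]\le2\exp(-u^2/(4m+2u)).$$

**PROOF.** Obtain $N'$ by choosing two edges of $N$ uniformly and rematching their ends in one of the other two ways, uniformly. An edge of $N$ leaves with probability $2/h$, and any other edge enters with probability $1/(h(h-1))$. This gives the first condition, with $f=\varphi(N)-m$ and $\theta=h(h-1)/(2h-1)$. The squared change is at most twice the total weight leaving and entering. This gives the second, with $b=2m$. ∎

**Lemma 12** *Let $W'\subseteq W$ have even size at least $w-2j$. Let edge weights $d$ satisfy $d(E(C))\ge0$ for all $s$-sets $C\subseteq W'$. There is a set $\Phi$ of $O(k^3\sqrt w)$ edges, covered by $O(k^2)$ vertices, such that a uniform perfect matching $N$ of $W'$ satisfies*

$$\Pr[N\cap\Phi=\emptyset\text{ and }d(N)<0]\le e^{-\Omega(k^2)}.$$

**PROOF.** (a) We first show that the hypothesis implies

$$d(E(W'))\ge\varepsilon\|d\|_1\tag{7}$$

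for some $\varepsilon>0$ depending only on $s$.

On an $(s+2)$-set $A$, the map $d\mapsto(d(E(C)))_{C\subseteq A,\,|C|=s}$ is injective. Indeed, if all these sums vanish, then $d(E(A))=0$. Taking $C=A\setminus\{u,v\}$ gives $d_{uv}=\delta_u+\delta_v$, where $\delta$ is the weighted degree in $A$. Summing over $v$ gives $\delta_u=s\delta_u$, so $d=0$.

The sums are nonnegative, so equivalence of norms gives $d(E(A))\ge\varepsilon\sum_{e\in E(A)}|d_e|$. Averaging over $A$ proves (7).

(b) Let $q=\binom s2$, and let $d^\lambda$ be $d$ truncated to $[-\lambda,q\lambda]$. It still satisfies the hypothesis, since an edge truncated from above outweighs all the negative edges of an $s$-set.

If possible, choose $\lambda>0$ with $\|d^\lambda\|_1=\lambda k^2w$. Otherwise, by continuity, $\|d^\lambda\|_1<\lambda k^2w$ for all $\lambda>0$. In that case choose $\lambda$ so small that every negative weight is below $-\lambda$. Put

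$$\Phi=\{e:d_e<-\lambda\},\qquad\Psi=\{e:d_e\ge\lambda/q\}.$$

Then $|\Psi|\le qk^2w$, and every $s$-set containing an edge of $\Phi$ contains an edge of $\Psi$.

(c) There are $O(k^2)$ vertices of $\Psi$-degree at least $w/(4s)$. They cover $\Phi$, because a random $s$-set through an uncovered edge would contain an edge of $\Psi$ with probability at most $1/2+o(1)$.

Suppose a vertex has $\Delta\ge s-1$ neighbors in $\Phi$. Every $s-1$ of them span an edge of $\Psi$. By averaging, $\binom\Delta2\le q|\Psi|$, so $\Delta=O(k\sqrt w)$. This bounds $|\Phi|$.

(d) If $N$ avoids $\Phi$, then $d(N)\ge d^\lambda(N)$. In the second case of (b), this is nonnegative. In the first, (7) gives $\mathbb E\,d^\lambda(N)\ge\varepsilon\lambda k^2$, while the positive and negative parts each have mean at most $2\lambda k^2$. Apply Lemma 11 to both parts divided by $q\lambda$, with $u=\varepsilon k^2/(2q)$. ∎

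**Definition 13** *Take a collection $\mathcal U$ of at most $pk$ disjoint $s$-subsets of $W$. Take a fractional partition $z$ of the remaining vertices into $s$-sets, such that $\bar y=\sum_Cz_C\chi(E(C))$ has all entries at most $k^{-4}$. The vector $\sum_{C\in\mathcal U}\chi(E(C))+\bar y$ is called **diffuse**.*

For every $\mathcal U$, the uniform fractional partition qualifies.

**Lemma 14** *Suppose $a^Ty\ge\beta$ holds for all diffuse vectors, and let $H$ be the set of points that violate it. For any box $X$, the set $H\cap X$ becomes $K$-explained after deleting measure at most $4e^{-k}$ from each $X_i$.*

**PROOF.** Fix $\mathcal U$. Let $W'$ be the set of remaining vertices, and let $a(\mathcal U)$ be the weight inside the sets of $\mathcal U$. By linear programming duality, there are vertex weights $\pi$ and edge weights $b\ge0$ on $W'$ with

$$(a+b)(E(C))\ge\pi(C)\quad\text{for all }s\text{-sets }C\subseteq W',$$

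$$a(\mathcal U)+\pi(W')-k^{-4}\|b\|_1\ge\beta .$$

The weights $d_{uv}=a_{uv}+b_{uv}-(\pi_u+\pi_v)/p$ satisfy the hypothesis of Lemma 12. Consider a point that has the sets of $\mathcal U$ as clusters, and let $N_1,\dots,N_p$ be its matchings on $W'$. Then

$$a^Ty-\beta\ \ge\ \sum_i\Big(d(N_i)-b(N_i)+\frac{\|b\|_1}{pk^4}\Big).\tag{8}$$

Let $\Phi(\mathcal U)$ consist of the set from Lemma 12 and the at most $k^6$ edges with $b_e>k^{-6}\|b\|_1$. This set is thin.

If $b\ne0$, apply Lemma 11 to the remaining weights $b_e$ divided by $k^{-6}\|b\|_1$. Their sum over a uniform matching has mean at most 1, so it exceeds $k^2/p$ with probability $e^{-\Omega(k^2)}$. Hence only a fraction $e^{-\Omega(k^2)}$ of the perfect matchings of $W'$ avoid $\Phi(\mathcal U)$ and give a negative summand in (8).

For every $\mathcal U$, delete from each $X_i$ the matchings that extend one of these. There are $e^{O(k\ln w)}$ collections $\mathcal U$, so the deleted measure is at most $e^{-k}$.

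No seed lies in what remains of $H\cap X$. Otherwise Lemma 8, with the empty test and the sets $\Phi(\mathcal U)$, would give a point of $H$ at which every summand in (8) is nonnegative. Lemma 10 completes the proof. ∎

### 4.2 General Disjunctions

Fix a finite system of linear inequalities in $y\in\mathbb R^{E(W)}$. The points violating any one linear inequality form an additive set, its *violation set*. A *derivation* is a sequence of additive sets, each of which is the violation set of an inequality of the system or is contained in the union of at most two earlier sets.

The next proof adapts two known devices: reasoning on a face [7, 8], and binary search with recursion on the smaller subtree [10].

**Lemma 15** *If a tree over the system has $L$ leaves, all with empty polyhedra, then there is a derivation of $\Omega^p$ of length $(2L)^{O(\log w)}$.*

**PROOF.** (a) Let $H$ be the set of points satisfying one side of a disjunction. We construct additive functions $h_1,\dots,h_q$, with $q\le pw^3$, such that

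$$\{h_1>0\}=\emptyset,\qquad\{h_{a+1}>0\}\subseteq\{h_a\ge0\}\subseteq H,\qquad\{h_q\ge0\}=H .\tag{9}$$

By Cramer's rule, a halfspace of $\{0,\dots,p\}^{E(W)}$ has an integral description with $O(w^2\log w)$ bits per coefficient. So $H=\{\sum_if_i(M_i)\ge b\}$ with integers $0\le f_i<2^\ell$, where $\ell=w^3$. If $b\le0$, take $q=1$ and $h_1=0$.

Otherwise let $g_u=\sum_i\lfloor f_i/2^u\rfloor$ and $b_u=\lceil b/2^u\rceil$. For $u=\ell-1,\dots,0$ in turn, list

$$g_u-(b_u+p-1),\ \dots,\ g_u-b_u .$$

Since $2g_{u+1}\ge g_u-p$, the inequality $g_u\ge b_u+p$ implies $g_{u+1}\ge b_{u+1}$. Moreover $g_\ell=0<b_\ell$, and $\{g_u\ge b_u\}\subseteq H$ with equality for $u=0$. This proves (9).

(b) For an additive function $f$ and an additive set $A$, put

$$[f;A]=\{f>0\}\cup(\{f=0\}\cap A).$$

This set is additive. If $A=\{h>0\}$, it equals $\{\Lambda f+h>0\}$ for large $\Lambda$, because $\Omega^p$ is finite.

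We prove the following for each node $\nu$, by induction from the leaves. Suppose $\{f>0\}$ has been derived, as has $[f;A]$ for the violation set $A$ of each inequality on the path to $\nu$. Then $\{f\ge0\}$ can be derived in at most $T(\nu)$ further steps, where $T(\nu)$ does not depend on $f$.

At a leaf, Farkas' lemma combines at most $w^2$ inequalities into a contradiction. For each one from the system, derive its violation set $A$ and then $[f;A]$. A point violating a sum violates a summand. So we can derive $[f;A]$ for each partial sum, ending with $[f;\Omega^p]=\{f\ge0\}$. This takes at most $3w^2$ steps.

At an inner node, let $\nu_1$ be a child with no more leaves than the other child $\nu_2$. Let $H$ be the set of points satisfying the inequality of $\nu_1$. For $a=1,\dots,q$, put $f_a=\Lambda f+h_a$, with $\Lambda$ large, and proceed as follows.

- Derive $\{f_a>0\}$. By (9), it lies in $\{f>0\}$ if $a=1$, and in $\{f_{a-1}\ge0\}$ otherwise.
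- For each inequality on the path to $\nu$, derive $[f_a;A]\subseteq\{f_a>0\}\cup[f;A]$. For the inequality of $\nu_1$, the required set is $\{f_a>0\}$ itself, since $\{f_a=0\}\subseteq H$.
- Apply the induction hypothesis at $\nu_1$ to derive $\{f_a\ge0\}$.

The last set derived is $[f;H]$. Points have integral vectors, so $H$ is the violation set of the inequality of $\nu_2$. The induction hypothesis at $\nu_2$ now gives $\{f\ge0\}$.

(c) We have shown that $T(\nu)\le pw^3(L+1+T(\nu_1))+T(\nu_2)$. Let $\theta=\log_2(2pw^3+1)$. For $L_1\le L_2$, convexity gives $(L_1+L_2)^\theta\ge L_2^\theta+2pw^3L_1^\theta$. By induction, a node with $L'$ leaves below it has

$$T(\nu)\le(3w^2+L+1)(L')^\theta .$$

Apply this at the root with $f=0$, starting from the empty set. ∎

### 4.3 The Lower Bound

**PROOF of Theorem 4(ii).** For $y\in\mathbb R^{E(W)}$, define $x(y)$ to be $y_{uv}$ between items $u$ and $v$, to be $1$ inside each item and inside $V_0$, and to be $0$ elsewhere. This map is affine with integer coefficients.

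Take a tree with $L$ leaves that proves $c^Tx>z_0$. Add $c^Tx\le z_0$ to the inequalities of $Q_t$, and substitute $x=x(y)$ throughout. We obtain a system in $y$, and a tree over it whose leaves have empty polyhedra. For large $n$ we have $t\le n^\gamma\le\sqrt k$.

(a) *The master and the objective.* Let $y$ be diffuse. Use its sets of $s$ items as columns, together with $z_{V_0}=1$. These columns have at least $S$ vertices, and their total weight is $w/s+1\le\lfloor n/S\rfloor$. So they solve the constraints of (1), with edge vector $x(y)$ and cost $z_0$.

Consider a cut on a row set $A$ with $|A|\le t$. Among the fractional columns, those containing two or more items that meet $A$ have total weight at most $t^2k^{-4}\le1$. Choose at most one of them, taking $C$ with probability $z_C$. Partition $A$ by its intersections with $V_0$, the sets of $\mathcal U$, the chosen column, and each remaining item.

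Each nonempty $B\subseteq A$ is a block with probability $\sum_{C\cap A=B}z_C$. Every partition of $A$ extends to a feasible partition of $V$, since $n$ is large. Taking expectations shows that the cut holds.

Thus the objective inequality, and every inequality from the projection of the strengthened master, hold for all diffuse vectors. Lemma 14 applies to them.

(b) *Local inequalities.* For a $t$-local inequality, test the edge of $M_1$ at each item that meets the cover of its support. Suppose a point passes. Form a feasible partition from the clusters of these items, the set $V_0$, and one cluster containing everything else. It agrees with $x(y)$ on the support, so the inequality holds at the point. Its violation set is therefore $K$-explained.

(c) *Conclusion.* Suppose $L\le e^{\sqrt k}$. Lemma 15 gives a derivation of $\Omega^p$ of length $e^{O(\sqrt k\log w)}=o(e^k)$.

Start with $X=\Omega^p$ and process the derivation in order. We shrink $X$ so that every processed set has a $K$-explained intersection with it. For violation sets of the system, use (a) and (b). Any other set $H$ lies in a union of at most two earlier sets, so $H\cap X$ is $2K$-explained. By Lemma 8, no seed lies in $H\cap X$. Lemma 10 then makes it $K$-explained.

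Each step deletes measure at most $4e^{-k}$ from each side. At the end, $\mu(X_i)\ge1/2$ for all $i$, and $X$ itself is $K$-explained. But each $X_i$ is then $\emptyset$-rich, by (3). The empty core with $Y_i=X_i$ is a seed in $X$, which contradicts Lemma 8.

Hence $L>e^{\sqrt k}\ge\exp(n^\gamma)$. ∎

## 5 Conclusions and Future Work

When all weights are equal, a pigeon inequality on the whole vertex set settles the divisibility question at the root. For fixed even $S\ge4$, adding fewer than $3S$ coincident distant points changes this completely. The inequalities of [14], column generation, all cuts on few rows and all local inequalities leave the root bound at $z_0$. General disjunctions on the edge variables then need $\exp(n^\gamma)$ leaves to improve it. A method that avoids this bound needs something outside our model, such as cut (2) or a new family of edge inequalities of large support.

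The result is asymptotic and the exponent is very small, so it makes no prediction for the instance sizes tested in [14]. It covers both values $S=4$ and $S=7$ used there, although for odd $S$ our instance has negative weights.

Three questions remain open: the cases $S=3,5,9$, nonnegative weights for odd $S$, and whether the true size of the tree is exponential in $n$.
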